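# Short Proofs of Two Results on Powell's Interpolation Set and the SQP Subproblem

Claude

*Autonomous unpublished manuscript*

## Abstract

This note simplifies the proofs of the two mathematical results announced in the abstract of Ragonneau's thesis on *derivative-free optimization* (DFO).

We first consider the optimality of Powell's initial interpolation set. A single two-sided estimate gives all the bounds and exact values of the poisedness constant obtained in the thesis. It also proves the conjecture made there that $2n+1$ points are the best choice in every $\ell_p$-ball.

We then consider the tangent-space interpretation of the *sequential quadratic programming* (SQP) subproblem. Replacing the objective function with the Lagrangian before differentiating reduces the computation to one line.

## 1 Introduction

In this section, we recall the two results and their background, and then explain what is simplified.

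### 1.1 Overview of the results

The first result concerns the set on which NEWUOA [6] builds its initial quadratic model. Powell [6, § 3] gave the Lagrange polynomials of this set. Ragonneau [7, § 2.5] estimated its $\Lambda$-poisedness, in the sense of Conn, Scheinberg, and Vicente [2], and showed that the set with $2n+1$ points is optimal in the $\ell_p$-ball for $1\le p\le 2$. Ragonneau and Zhang [8] later devoted a paper to this result.

The second result [7, Thm. 4.1.1] says that the objective function of the SQP subproblem models the original objective function along a level surface of the constraints. It was inspired by Gill and Wong [4]. Related geometric interpretations of the Hessian of the Lagrangian were given by Edelman, Arias, and Smith [3] and by Absil et al. [1].

The thesis has no single designated main theorem, so we prove both results in full. We know of no earlier proofs simpler than those in [7], and our comparisons refer to that text. We did not have the full text of [8] at hand. As we recall, it follows the same route as [7] and already notes that optimality holds whenever $n^{1-2/p}\le 2$.

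### 1.2 Contributions of the note

1. *One estimate in place of four arguments.* The thesis proves general bounds on the poisedness constant and then treats $p=1$, $p=2$, and $m=2n+1$ separately. The case $p=2$ uses the *Karush-Kuhn-Tucker* (KKT) conditions of an auxiliary problem. Theorem 2.3.1 gives all four statements from one triangle inequality, Hölder's inequality, and two point evaluations.
2. *Answers to two questions.* The same estimate proves the conjecture of [7, § 2.5.4]. An average over signs answers the question asked there about sets with more than $2n+1$ points.
3. *A shorter proof of the SQP theorem.* We do not differentiate the constraint equations, and one argument covers both the theorem and its extension [7, Eq. (4.1.16)]. The gain is smaller here, since the original proof is already elementary. Replacing the objective function with the Lagrangian on the constraint surface is a classical device from the theory of second-order optimality conditions (see, e.g., the proof of [5, Thm. 12.5]).

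### 1.3 Organization and notations

Sections 2 and 3 treat the two results independently, and Section 4 concludes. No result of [7] or [8] is assumed.

We write $e_j$ for the $j$th coordinate vector of $\mathbb{R}^n$ and $\|\cdot\|_{\mathsf F}$ for the Frobenius norm. Throughout, $p\in[1,\infty]$ and $1/\infty=0$. A quadratic is a polynomial of degree at most two.

## 2 Optimality of Powell's interpolation set

Section 2.1 defines the set and its poisedness constant, and Section 2.2 computes the Lagrange polynomials. Section 2.3 proves the main estimate, whose consequences are collected in Sections 2.4 and 2.5.

### 2.1 Statement of the problem

Fix $\delta>0$ and let $\mathcal{B}_p=\{x\in\mathbb{R}^n:\|x\|_p\le\delta\}$.

**Definition 2.1.1** (Poisedness [2, Ch. 5])**.** A finite set $\mathcal{Y}\subseteq\mathbb{R}^n$ is *poised* if, for every function $f$, exactly one quadratic $Q$ minimizes $\|\nabla^2Q\|_{\mathsf F}$ subject to $Q=f$ on $\mathcal{Y}$. The *Lagrange polynomial* $L_y$ of $y\in\mathcal{Y}$ is this minimizer when $f$ is the indicator function of $\{y\}$. The *poisedness constant* of $\mathcal{Y}$ in $\mathcal{B}_p$ is

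$$
\Lambda_p(\mathcal{Y})\overset{\text{def}}{=}\max_{y\in\mathcal{Y}}\ \max_{x\in\mathcal{B}_p}|L_y(x)|.
$$

For $n+2\le m\le 2n+1$, Powell's set $\mathcal{Z}_m$ consists of the first $m$ points of the list

$$
0,\ \delta e_1,\dots,\delta e_n,\ -\delta e_1,\dots,-\delta e_n.
$$

Rescaling the variables multiplies all Hessians by the same factor, so we take $\delta=1$ from now on. Set

$$
k=m-n-1,\qquad r=n-k=2n+1-m,\qquad
\sigma=\begin{cases}r^{1-1/p},&\text{if } r\ge1,\\ 0,&\text{if } r=0.\end{cases}
$$

Thus $k\ge1$ coordinate axes are sampled on both sides of the origin, and the other $r$ axes on one side only.

### 2.2 Computation of the Lagrange polynomials

The following formulae are due to Powell [6, § 3] and are verified in [7, Lem. 2.5.1]. Deriving them directly also proves poisedness.

**Lemma 2.2.1.** *The set $\mathcal{Z}_m$ is poised. Its Lagrange polynomials are $L_{\pm e_j}(x)=(x_j^2\pm x_j)/2$ for $j\le k$, $L_{e_j}(x)=x_j$ for $j>k$, and*

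$$
L_0(x)=1-\sum_{j\le k}x_j^2-\sum_{j>k}x_j.
$$

*Proof.* The quadratic $f(0)+g^{\mathsf T}x+\frac12x^{\mathsf T}Hx$, with $H$ symmetric, interpolates $f$ on $\mathcal{Z}_m$ if and only if

$$
\tfrac12H_{jj}\pm g_j=f(\pm e_j)-f(0)\quad\text{whenever }\pm e_j\in\mathcal{Z}_m.
$$

These equations fix $H_{11},\dots,H_{kk}$. The other entries of $H$ are free, and each choice of them determines $g$. Hence, the unique minimizer of $\|H\|_{\mathsf F}$ sets the free entries to zero. Taking indicator functions for $f$ gives the formulae. □

### 2.3 A two-sided bound for the $\Lambda$-poisedness

**Theorem 2.3.1.** *For $n+2\le m\le 2n+1$ and $p\in[1,\infty]$, we have*

$$
\max\{1+\sigma,\ n^{1-2/p}-1\}\ \le\ \Lambda_p(\mathcal{Z}_m)\ \le\ \max\{1,\ k^{1-2/p}-1\}+\sigma. \tag{2.3.1}
$$

*Proof.* Let $x\in\mathcal{B}_p$. Since $|x_j|\le1$ for all $j$, we have $|L_y(x)|\le1$ for $y\ne0$. For $q\in\{1,2\}$, the sum of $|x_j|^q$ over any $d\ge1$ indices is at most $\max\{1,d^{1-q/p}\}$. This follows from $|x_j|^q\le|x_j|^p$ if $p\le q$, and from Hölder's inequality otherwise. Therefore,

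$$
|L_0(x)|\le\Big|1-\sum_{j\le k}x_j^2\Big|+\sum_{j>k}|x_j|\le\max\{1,\ k^{1-2/p}-1\}+\sigma,
$$

which proves the upper bound.

For the lower bound, we evaluate $L_0$ at two points of $\mathcal{B}_p$. At the point with $x_j=0$ for $j\le k$ and $x_j=-r^{-1/p}$ for $j>k$ (the origin if $r=0$), we have $L_0=1+\sigma$. At the point whose coordinates all equal $t=n^{-1/p}\le1$, we have

$$
-L_0=kt^2+rt-1\ge nt^2-1=n^{1-2/p}-1. \qquad\square
$$

### 2.4 Special cases and optimality

The results of [7, § 2.5] are now obtained by substitution.

**Corollary 2.4.1.** *Let $n+2\le m\le 2n+1$ and $p\in[1,\infty]$.*

1. *We have $1+\sigma\le\Lambda_p(\mathcal{Z}_m)\le n$.*
2. *If $p\le2$, then $\Lambda_p(\mathcal{Z}_m)=1+\sigma$. In particular, $\Lambda_2(\mathcal{Z}_m)=1+\sqrt{2n+1-m}$, while $\Lambda_1(\mathcal{Z}_m)$ is $2$ for $m\le2n$ and $1$ for $m=2n+1$.*
3. *We have $\Lambda_\infty(\mathcal{Z}_m)=\max\{2n+2-m,\ n-1\}$.*
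4. *We have $\Lambda_p(\mathcal{Z}_{2n+1})=\max\{1,\ n^{1-2/p}-1\}$.*
5. *If $n^{1-2/p}\le2$, and in particular if $p\le 2$, then $\Lambda_p(\mathcal{Z}_{2n+1})=1\le\Lambda_p(\mathcal{Y})$ for every poised set $\mathcal{Y}$ that meets $\mathcal{B}_p$.*

*Proof.* The upper bound in (2.3.1) is at most $k+r=n$, which gives item 1. It equals $1+\sigma$ if $p\le2$, which gives item 2. The two bounds coincide if $p=\infty$ or $r=0$, which gives items 3 and 4. Item 5 follows from item 4, because $L_y(y)=1$ for $y\in\mathcal{Y}\cap\mathcal{B}_p$. □

Item 1 is [7, Thm. 2.5.1], and item 3 appears in its proof. Item 2 contains [7, Props. 2.5.1 and 2.5.2] and also covers $1<p<2$. Item 4 is [7, Prop. 2.5.3], and item 5 is the optimality of Powell's set.

### 2.5 Remarks on the number of points

It is conjectured in [7, § 2.5.4] that $m=2n+1$ minimizes $\Lambda_p(\mathcal{Z}_m)$ for every $p$. The same question is left open there for Powell's sets with more than $2n+1$ points, which are obtained by adding points to $\mathcal{Z}_{2n+1}$. Both answers are affirmative, whichever points are added.

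**Proposition 2.5.1.** *Let $\mathcal{Y}$ be either $\mathcal{Z}_m$ with $n+2\le m\le2n+1$ or any poised set containing $\mathcal{Z}_{2n+1}$. Then $\Lambda_p(\mathcal{Y})\ge\Lambda_p(\mathcal{Z}_{2n+1})$ for all $p\in[1,\infty]$.*

*Proof.* By Corollary 2.4.1, we must show that $\Lambda_p(\mathcal{Y})\ge\max\{1,\ n^{1-2/p}-1\}$. For $\mathcal{Y}=\mathcal{Z}_m$, this is contained in (2.3.1).

If $\mathcal{Y}\supseteq\mathcal{Z}_{2n+1}$, the conditions $L_0(0)=1$ and $L_0(\pm e_j)=0$ force

$$
L_0(x)=1-\|x\|_2^2+\sum_{i<j}H_{ij}x_ix_j
$$

for some numbers $H_{ij}$. The mixed terms average to zero over the $2^n$ points $n^{-1/p}(\pm1,\dots,\pm1)\in\mathcal{B}_p$. Hence, $-L_0\ge n^{1-2/p}-1$ at one of these points. Together with $L_0(0)=1$, this proves the claim. □

The inequality persists if the constant of $\mathcal{Y}$ is measured in a larger ball centered at the origin, since enlarging the ball cannot decrease it.

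## 3 Interpretation of the SQP subproblem

Section 3.1 proves the tangent-space approximation theorem, and Section 3.2 compares it with the original.

### 3.1 Approximation along a level surface of the constraints

Consider minimizing $f:\mathbb{R}^n\to\mathbb{R}$ subject to $h(x)=0$, where $h:\mathbb{R}^n\to\mathbb{R}^s$ has Jacobian $\nabla h$. Fix any $\bar x\in\mathbb{R}^n$ and $\bar\lambda\in\mathbb{R}^s$, and let $\ell=f+\bar\lambda^{\mathsf T}h$ be the Lagrangian with multiplier $\bar\lambda$. The objective function of the SQP subproblem is

$$
Q(d)\overset{\text{def}}{=}f(\bar x)+\nabla f(\bar x)^{\mathsf T}d+\tfrac12d^{\mathsf T}\nabla^2\ell(\bar x)d.
$$

We use the chain rule in the form

$$
(u\circ x)''=(x')^{\mathsf T}\nabla^2u(x)\,x'+\nabla u(x)^{\mathsf T}x'', \tag{3.1.1}
$$

valid for any twice differentiable $u:\mathbb{R}^n\to\mathbb{R}$ and $x:\mathbb{R}\to\mathbb{R}^n$.

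**Theorem 3.1.1.** *Let $f$, $h$, and $x:\mathbb{R}\to\mathbb{R}^n$ be twice differentiable, with $\nabla^2f$ and $x''$ locally Lipschitz continuous. Suppose that $x(0)=\bar x$ and that $\bar\lambda^{\mathsf T}h(x(t))$ is constant, as happens if $h(x(t))=h(\bar x)$ for all $t$. Then there are $\nu\ge0$ and $\epsilon>0$ such that, for $|t|<\epsilon$,*

$$
\big|f(x(t))-Q(tx'(0))\big|\le\Big(\nu|t|+\tfrac12\big|x''(0)^{\mathsf T}[\nabla f(\bar x)+\nabla h(\bar x)^{\mathsf T}\bar\lambda]\big|\Big)t^2. \tag{3.1.2}
$$

*Proof.* The error $E(t)=f(x(t))-Q(tx'(0))$ satisfies $E(0)=E'(0)=0$. For $u=f$, every factor on the right of (3.1.1) is locally Lipschitz in $t$, and hence so is $E''$. Taylor's theorem gives $E(t)=\frac12E''(0)t^2+\mathcal{O}(|t|^3)$. Since $f\circ x$ and $\ell\circ x$ differ by a constant, (3.1.1) with $u=\ell$ yields

$$
E''(0)=(\ell\circ x)''(0)-x'(0)^{\mathsf T}\nabla^2\ell(\bar x)\,x'(0)=\nabla\ell(\bar x)^{\mathsf T}x''(0),
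$$

and (3.1.2) follows. □

### 3.2 Summary and remarks

Theorem 3.1.1 contains [7, Thm. 4.1.1] and its extension to curves satisfying [7, Eq. (4.1.16)]. As in [7], neither a constraint qualification nor the continuity of $\nabla^2h$ is needed. The Lagrangian serves only to evaluate $E''(0)$, while the regularity of $E$ comes from $f$ and $x$.

The statement in [7] has $\nu t$ where (3.1.2) has $\nu|t|$. This is a misprint. For $f(x)=x_1^3$, $h(x)=x_2$, $\bar\lambda=0$, and $x(t)=(t,0)$, the printed inequality reads $|t|^3\le\nu t^3$, which fails for $t<0$. The two versions agree for $t\ge0$.

## 4 Conclusion and future research directions

The analysis of Powell's set reduces to the estimate (2.3.1), and the SQP theorem reduces to the chain rule applied to the Lagrangian.

The bounds in (2.3.1) coincide when $k^{1-2/p}\le2$, $p=\infty$, or $m=2n+1$, which includes every case evaluated in [7]. We have not determined $\Lambda_p(\mathcal{Z}_m)$ in the remaining cases. It would also be interesting to know which sets of $2n+1$ points in $\mathcal{B}_p$ have the least poisedness constant when $n^{1-2/p}>2$.
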